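\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{What Data Extraction Buys: Exact Rates for Double Sparsity Kernel Learning with Noise Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable weighted kernel methods learn a regression function together with one weight per predictor. Double sparsity kernel (DOSK) learning differs from its predecessor, KNIFE, by an $L_1$ penalty on the kernel coefficients. This penalty improves prediction in experiments, but its effect on the attainable rate is not known. In this paper, we determine the effect for the Gaussian kernel and a $\beta$-H\"older function of $d$ out of $p$ predictors. Suppose that $\log n\ll p\le n^{o(1)}$, and that either the noise predictors are fair coins or $\beta\le d/3$. The best squared error that tuning can achieve is then $n^{-2\beta/(4\beta+d)+o(1)}$ for KNIFE, and $n^{-2\beta/(3\beta+d)+o(1)}$ for DOSK with a dominant $L_1$ penalty. Data extraction therefore gains a power of $n$, yet neither method reaches the minimax exponent $2\beta/(2\beta+d)$. The threshold $\log n$ is sharp. Above it, for every $\beta$ and $d$, no tuning of DOSK achieves both selection consistency and the minimax rate. The reason is that small weights on slightly more than $\log n$ noise predictors create polynomially many directions for fitting the errors, at almost no cost in the penalties.
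\end{abstract}

\section{Introduction}

In many regression problems, the response depends nonlinearly on a few of the recorded predictors. The price of not knowing which ones is small. With $n$ observations, a $\beta$-smooth function of $d$ known predictors can be estimated with squared error $n^{-2\beta/(2\beta+d)}$ \citep{stone}, and searching among $p$ candidates adds only a term of order $\log(p)/n$ \citep{yang}. One would like a variable selection method to perform comparably.

For learning in a Reproducing Kernel Hilbert Space (RKHS), a common approach is to give each predictor a weight inside the kernel, and to optimize the weights along with the function. The Kernel Iterative Feature Extraction (KNIFE) method of \citet{allen} combines an $L_1$ penalty on the weights with the squared RKHS norm. For a fixed kernel, \citet{zhang} used the $L_1$ norm of the kernel coefficients to extract observations; see also \citet{shi}. \citet{chen} combined all three penalties in DOuble Sparsity Kernel (DOSK) learning, and found that it predicts better than KNIFE. Their theory assumes that the regression function is a finite kernel expansion, and does not compare the two methods.

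Related theory consists mainly of upper bounds and population results. \citet{ying} bounded the risk when the variances of a Gaussian kernel are learned from the training objective. \citet{eberts} obtained nearly minimax rates with one bandwidth chosen by validation. For multi-index models, \citet{huang} proved upper bounds under a source condition and a rank constraint on the learned linear map. \citet{jordan} found that the kernel ridge objective can remove noise predictors even without a weight penalty. \citet{ruan} proved that its population minimizers discard independent noise predictors, leaving finite sample effects aside. We know of no matching upper and lower rates for these jointly optimized estimators when the number of noise predictors grows.

In this paper, we ask whether data extraction changes the rate that variable weighted learning can attain. It does, once the number of noise predictors is of larger order than $\log n$. Under the conditions of Corollary~\ref{cor}, the best exponents for the squared error are as follows.
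\begin{center}
\begin{tabular}{l|cc}
\hline
 & $p=o(\log n)$ & $\log n\ll p\le n^{o(1)}$\\
\hline
Minimax & $2\beta/(2\beta+d)$ & $2\beta/(2\beta+d)$\\
DOSK & $2\beta/(2\beta+d)$ & $2\beta/(3\beta+d)$\\
KNIFE & $2\beta/(2\beta+d)$ & $2\beta/(4\beta+d)$\\
\hline
\end{tabular}
\end{center}
The last column is our main result, and the preceding column locates the threshold. The lower bounds hold simultaneously over the tuning parameters, so cross validation cannot avoid them.

Section~\ref{sec:method} describes the estimators and the mechanism behind these exponents. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The appendix contains the proofs.

\section{Methodology}\label{sec:method}

\subsection{Double Sparsity Kernel Learning}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, with $X\in[0,1]^p$. For functions, $\|\cdot\|_2$ denotes the $L_2$ norm under the law of $X$. We write $\ip{u}{v}_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\ip{u}{u}_n$, identifying a function with its values at the $x_i$. The variable weighted Gaussian kernel is
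\[
K_w(x,x')=\exp\Big\{-\sum_{l=1}^pw_l^2(x_l-x_l')^2\Big\},\qquad w\in[0,\Gamma]^p,
\]
and $\bK_w$ is its Gram matrix. Compared with \citet{chen}, we have absorbed the bandwidth into $w$, so that it appears as the tuning parameter $\Gamma$. With squared error loss, DOSK minimizes
\begin{equation}\label{eq:main}
\phi(\alpha,b,w)=\|y-\bK_w\alpha-b\|_n^2+\lambda_1\|\alpha\|_1+\lambda_2\|w\|_1+\lambda_3\alpha^T\bK_w\alpha .
\end{equation}
KNIFE is the case $\lambda_1=0$. We also allow a cap $\|w\|_0\le s$ on the number of selected predictors, where $d\le s\le p$. The original methods have $s=p$. A \emph{solution} is any global minimizer $(\hat\alpha,\hat b,\hat w)$, and its fitted function is $\hat f=\sum_i\hat\alpha_iK_{\hat w}(x_i,\cdot)+\hat b$.

Fix an arbitrarily large constant $A\ge1$. A \emph{tuning} is any nonnegative $(\lambda_1,\lambda_2,\lambda_3,\Gamma)$ with $\lambda_1+\lambda_3\ge n^{-A}$ and $\Gamma\le n^A$.

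\subsection{How Noise Predictors Affect the Penalties}

We give an informal account first. Equal weights $a$ on the $d$ useful predictors produce about $a^d$ kernel eigenvalues of size $a^{-d}$. Representing a nonconstant signal then makes both $\|\alpha\|_1$ and $\alpha^T\bK_w\alpha$ at least of order $a^d$. The coefficient penalties thus charge for the degrees of freedom.

Many small weights break this relation. Put equal weights on $q$ fair coins. The eigenvalues of their kernel are $(k/q)^{|S|}(1-k/q)^{q-|S|}$ for $S\subset\{1,\ldots,q\}$, where $k$ is determined by the weight. The largest is about $e^{-k}$, so the signal becomes $e^k$ times more expensive. Meanwhile, the $D=\binom qk$ eigenvalues with $|S|=k$ have size roughly $1/D$. If $q\gg\log n$, then $D$ can be any power of $n$ while $e^k=n^{o(1)}$.

Fitting the errors in these $D$ directions lowers the loss by $D/n$, and costs about $\lambda_1D^{3/2}/\sqrt n+\lambda_3D^2/n$. This is profitable until $D/n$ reaches $\min\{(n\lambda_1)^{-2},(n\lambda_3)^{-1}\}$. The square in the first term is the advantage of data extraction.

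\section{Statistical Learning Theory}\label{sec:theory}

We write $a\lesssim b$ if $a\le n^{o(1)}b$, where the factor is nonrandom and does not depend on the regression function or the tuning. ``With high probability'' means with probability tending to one. The quantities $\beta>0$ and $d\ge1$ are fixed.

\medskip
\noindent{\bf Assumption 1}: The coordinates of $X$ are independent, and $\log p=n^{o(1)}$. The first $d$ are uniform on $[0,1]$. The others have a fixed law $Q$ on $[0,1]$ with variance $\sigma^2>0$, which has either a bounded density or finite support.

\medskip
Independence rules out confounding as a source of the lower bounds. The estimators do not know which predictors are useful.

\medskip
\noindent{\bf Assumption 2}: $Y=f_0(X)+\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $X$ and $f_0\in\mF$. The class $\mF$ consists of the functions of the first $d$ coordinates whose extension by zero to $\R^d$ has $\beta$-H\"older norm at most $R$, and whose variance is at least $1/R$. Here $R$ is a sufficiently large constant.

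\medskip
The zero extension removes boundary effects, and the variance bound keeps the signal from vanishing. The minimax rate over $\mF$ is still $n^{-2\beta/(2\beta+d)}$, since $\mF$ contains a translate of a H\"older ball. We measure the error by
\[
\mE(f)=\max\{\|f-f_0\|_2^2,\ \|f-f_0\|_n^2\}.
\]
We begin with the upper bound.

\begin{theorem}\label{thm:upper}
Suppose Assumptions 1 and 2 hold and $s=n^{o(1)}$. Take a nonrandom tuning with $\Gamma=n$, put $\lambda=\max_j\lambda_j$, and suppose that $n^{-1+\delta}\le\lambda_3\le\lambda\le n^{-\delta}$ for a fixed $\delta>0$. With high probability, uniformly over $f_0\in\mF$, every solution satisfies
\[
\mE(\hat f)\lesssim\lambda^{2\beta/(2\beta+d)}+\min\Big\{\frac1{(n\lambda_1)^2},\ \frac1{n\lambda_3}\Big\}.
\]
If $s=o(\log n)$, the second term can be omitted.
\end{theorem}

Our matching lower bounds need one more condition. It ensures that the signal can be represented cheaply by a kernel that also involves noise predictors.

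\medskip
\noindent{\bf Assumption 3}: Either $Q$ is uniform on two points, or $\beta\le d/3$.

\medskip
The next theorem treats $\lambda_3\le\lambda_1$. This includes the regime $\lambda_3=o(\lambda_1)$ in which \citet{chen} state their statistical theory.

\begin{theorem}\label{thm:dosk}
Suppose Assumptions 1--3 hold and $s/\log n\to\infty$. Fix $\eta>0$ and a sequence $s_1=n^{o(1)}$. There are functions $f_0=f_{0,n}\in\mF$ such that, with high probability, for all tunings with $\lambda_3\le\lambda_1$, every solution with $\|\hat w\|_0\le s_1$ satisfies
\[
\mE(\hat f)\ge n^{-2\beta/(3\beta+d)-\eta}.
\]
\end{theorem}

Without data extraction, the error is larger by a power of $n$.

\begin{theorem}\label{thm:knife}
Under the conditions of Theorem~\ref{thm:dosk}, there are functions $f_0=f_{0,n}\in\mF$ such that, with high probability, for all tunings with $\lambda_1=0$, every solution with $\|\hat w\|_0\le s_1$ satisfies
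\[
\|\hat f-f_0\|_2^2\ge n^{-2\beta/(4\beta+d)-\eta}.
\]
\end{theorem}

When $p=n^{o(1)}$, the condition on $\|\hat w\|_0$ holds automatically with $s_1=p$. Define the \emph{best exponent} of a method as the supremum of those $t$ for which some rule for choosing the tuning, possibly using the data, gives $\sup_{f_0\in\mF}\textrm{pr}\{\mE(\hat f)>n^{-t}\}\to0$.

\begin{corollary}\label{cor}
Suppose Assumptions 1--3 hold and $s=p$. If $p/\log n\to\infty$ and $p=n^{o(1)}$, the best exponent is $2\beta/(3\beta+d)$ for DOSK with $\lambda_3\le\lambda_1$, and $2\beta/(4\beta+d)$ for KNIFE. If $p=o(\log n)$, it is $2\beta/(2\beta+d)$ for both.
\end{corollary}

To attain these exponents, apply Theorem~\ref{thm:upper} with any $\lambda_2\le\lambda_3$. For DOSK, take $\lambda_1=n^{-(2\beta+d)/(3\beta+d)}$ and $\lambda_3=\lambda_1/\log n$. For KNIFE, take $\lambda_3=n^{-(2\beta+d)/(4\beta+d)}$. If $p=o(\log n)$, take $\lambda=\lambda_3=n^{-1+\delta}$ with $\delta$ arbitrarily small. Theorems~\ref{thm:dosk} and~\ref{thm:knife} and the minimax bound show that larger exponents are impossible. As an example, for $\beta=d$ the minimax, DOSK and KNIFE exponents above the threshold are $2/3$, $1/2$ and $2/5$.

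One might expect the minimax rate to return whenever the correct predictors are selected. Our last theorem shows that it does not. It covers every tuning and does not need Assumption 3.

\begin{theorem}\label{thm:select}
Suppose Assumptions 1 and 2 hold and $s/\log n\to\infty$. Fix $\eta>0$ and a sequence $s_1=o(\log n)$. Let $t^*=2\beta/(3\beta+d)$ if Assumption 3 holds, and $t^*=\frac56\cdot2\beta/(2\beta+d)$ otherwise. There are functions $f_0=f_{0,n}\in\mF$ such that, with high probability, for all tunings, every solution with $\|\hat w\|_0\le s_1$ satisfies $\mE(\hat f)\ge n^{-t^*-\eta}$.
\end{theorem}

Hence, for $\log n\ll p\le\exp(n^{o(1)})$, the original DOSK method cannot be both selection consistent and rate optimal over $\mF$. Penalties that are strong enough to keep the noise predictors out also oversmooth the signal.

\medskip
\noindent{\bf Remark 1}: In Theorems~\ref{thm:dosk} and~\ref{thm:select}, the empirical norm is needed only for very weak penalties. For any fixed $\delta>0$, the proofs give the same lower bounds for $\|\hat f-f_0\|_2^2$ whenever $\lambda_1+\lambda_3\ge n^{-1+\delta}$. The polynomial advantage of DOSK over KNIFE holds in the $L_2$ norm without this qualification.

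\section{Discussion}\label{sec:disc}

Data extraction was proposed for regression functions with sparse kernel representations. Our results give it a second role: it limits the overfitting that learned weights make possible, whether or not such a representation exists. The weight penalty cannot do this, because the harmful weights have a much smaller $L_1$ norm than the weights that resolve the signal. There is a simple statistical remedy. By Theorem~\ref{thm:upper}, a cap $s\to\infty$ with $s=o(\log n)$ restores the minimax exponent whenever $\log p=n^{o(1)}$.

Several cases remain open. We have not determined the exact exponents outside Assumption 3, at $p\asymp\log n$, or for the uncapped methods when $p$ is a power of $n$. For $0<\lambda_1<\lambda_3$, our lower bound covers only solutions with $o(\log n)$ selected predictors. Finally, the results concern global solutions and ignore factors $n^{o(1)}$, which may be substantial at moderate sample sizes.

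\section*{Appendix}

Constants $c,C>0$ may change from line to line. A nonrandom bound that holds eventually with a factor $n^t$, for every fixed $t>0$, holds with a factor $n^{o(1)}$. For a triple $(\alpha,b,w)$, put
\[
h=\sum_i\alpha_iK_w(x_i,\cdot),\quad \zeta=h+b-f_0,\quad B=\|\alpha\|_1,\quad H=\alpha^T\bK_w\alpha,
\]
so that $\|h\|_\infty\le\sqrt H\le B$. Let $L=\lambda_1+\lambda_3$, let $J$ be the sum of the three penalties, and define
\[
\Delta=\phi-\|\epsilon\|_n^2=\|\zeta\|_n^2-2\ip{\epsilon}{\zeta}_n+J .
\]
We work on the event $\|\epsilon\|_n\le2$. Comparison with the zero triple and optimality of the intercept show that every solution satisfies
\begin{equation}\label{eq:crude}
J\le(R+2)^2,\qquad |b|\le R+2+\sqrt H .
\end{equation}
Let $T_w$ be the integral operator of $K_w$ under the law of $X$. Denote the decreasing eigenvalues of $T_w$ and $\bK_w/n$ by $\mu_j$ and $\hat\mu_j$, and put $m(w)=\sup_xEK_w(x,X)\le1$.

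\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:upper}}: We use three lemmas. The first relates the spectrum of the kernel to the cost of representing the signal.

\begin{lemma}\label{lem:spec}
(a) We have $\mu_1\le m(w)\le\prod_{l\le d}(\sqrt\pi/w_l)$. For $0<t<1$, $\sum_j\mu_j^t\le C_t^{\|w\|_0}/m(w)$.

(b) If $w_1,\ldots,w_d\ge a\ge6$, then $\mu_j\ge c\mu_1$ for $j\le(a/6)^d$.

(c) If $\|\zeta\|_2^2\le1/(4R)$, then $\min(B,H)\ge c/m(w)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:spec}}: Both $T_w$ and $m(w)$ factor over the coordinates. The first claim in (a) follows from the Schur test and the Gaussian integral. For the second, consider one coordinate with weight $w>0$. For any $x_0$, the functions
\begin{equation}\label{eq:basis}
\{(2w^2)^l/l!\}^{1/2}(x-x_0)^le^{-w^2(x-x_0)^2},\qquad l\ge0,
\end{equation}
form an orthonormal basis of the RKHS \citep{shs}. Their squares are Poisson probabilities with mean $2w^2(x-x_0)^2$. On an interval of length at most $1/w$, the feature vectors therefore lie within squared distance $2^l/l!$ of an $l$-dimensional subspace. Covering $[0,1]$ by $\lceil w\rceil$ intervals shows that eigenvalue number $l\lceil w\rceil+1$ is at most $2^l/l!$. The sum of the $t$th powers is thus at most $C_t\lceil w\rceil$. If the coordinate has a bounded density, its factor in $m(w)$ is at most $C/\lceil w\rceil$. If it has finite support, the sum is bounded by a constant. A coordinate of weight zero contributes a factor one. This proves (a).

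For (b), take a uniform coordinate with weight $w$, and the normalized indicators of $[3l/w,(3l+1)/w]$ for $0\le l<\lfloor w/3\rfloor$. The matrix of the operator on these functions has diagonal entries at least $e^{-1}/w$ and off-diagonal row sums at most $0.04/w$. Hence $\lfloor w/3\rfloor$ eigenvalues lie between $0.3/w$ and the upper bound $\sqrt\pi/w$. Taking products gives (b).

For (c), the covariance of $h$ and $f_0$ is at least $\mathrm{Var}(f_0)-\|\zeta\|_2\mathrm{Var}(f_0)^{1/2}\ge1/(2R)$. It is at most $2RBm(w)$, and also at most $R(H\mu_1)^{1/2}$. \hfill$\square$

\medskip
The second lemma controls the correlation with the errors. Part (c) is the source of the advantage of the $L_1$ penalty.

\begin{lemma}\label{lem:noise}
Let $1\le s_1=n^{o(1)}$ and $\Lambda=s_1\log(np)=n^{o(1)}$. With high probability, the following hold for all $w\in[0,n^A]^p$ with $\|w\|_0\le s_1$, all $\alpha$, and all $|b|\le R+2+\sqrt H$.

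(a) $\|\zeta\|_2^2\le C\|\zeta\|_n^2+C\Lambda(H+1)/n$, and $\mu_j/2-C\Lambda/n\le\hat\mu_j\le2\mu_j+C\Lambda/n$ for all $j\le n$.

(b) $2\ip{\epsilon}{\zeta}_n\le t(H+1)+C\Lambda/(nt)$ for all $t>0$.

(c) $2\ip{\epsilon}{\zeta}_n\le t(B+1)+C\Lambda^2\|\zeta\|_2/(nt)$ for all $t\ge C\Lambda/n$.

(d) If $s_1=o(\log n)$, then for each fixed $t>0$,
\[
2\ip{\epsilon}{\zeta}_n\le t\|\zeta\|_2^2+n^{-1+o(1)}\{\min(B,H)+1/m(w)\}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:noise}}: Let $\Phi$ be the feature map of the unweighted Gaussian kernel, and put $\Phi_w(x)=\Phi(w_1x_1,\ldots,w_px_p)$. Define
\[
\Psi(x)=(\Phi_w(x),1,f_0(x)),\quad v=\Big(\sum_i\alpha_i\Phi_w(x_i),b,-1\Big),\quad \xi=\frac1n\sum_i\epsilon_i\Psi(x_i).
\]
Let $\Sigma=E\,\Psi(X)\otimes\Psi(X)$, with empirical version $\hat\Sigma$. Then $\zeta=\ip{v}{\Psi}$, $\ip{\epsilon}{\zeta}_n=\ip{\xi}{v}$, $\|\Psi\|\le C$, $\|\Sigma\|\ge1$ and $\|v\|^2\le C(H+1)$.

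First restrict the weights to multiples of $n^{-3}$, which leaves at most $e^{C\Lambda}$ vectors $w$. We use three standard bounds. For any prescribed $C_0$, each fails with probability at most $e^{-C_0\Lambda}$ if $C$ is large enough. This permits all the union bounds below.
\begin{itemize}
\item[(i)] For fixed Hilbert space vectors $z_i$, $\|\sum_i\epsilon_iz_i\|^2\le C\Lambda\sum_i\|z_i\|^2$.
\item[(ii)] For independent $Z_i\in[0,M]$, $\sum_iZ_i\le2\sum_iEZ_i+CM\Lambda$.
\item[(iii)] $\frac12(\Sigma+\tau)\preceq\hat\Sigma+\tau\preceq\frac32(\Sigma+\tau)$ for $\tau=C\Lambda/n$.
\end{itemize}
The first two follow from Gaussian concentration and Bernstein's inequality. For bounded i.i.d.\ vectors and $0<\tau\le\|\Sigma\|$, the operator Bernstein inequality bounds the failure probability in (iii) by $C\tau^{-1}e^{-cn\tau}$ \citep{minsker,rudi}.

Part (a) follows by evaluating (iii) at $v$, and by compressing it to the first block. By (i), $\|\xi\|^2\le C\Lambda/n$, which gives (b).

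For (c), take $\tau=2^l/n$ with $l\ge0$, and let $P$ project onto the eigenvalues of $\Sigma$ above $\tau$. Only $O(\log n)$ different projections occur. Let $u$ be one of the $n+2$ unit vectors $(\Phi_w(x_j),0,0)$, $(0,1,0)$ and $(0,0,1)$. Given $u$, the variables $\ip{(I-P)\Psi(x_i)}{u}^2$ are bounded by $C$ and, apart from $i=j$, are independent with mean at most $\tau$. By (ii), their sum is at most $C\Lambda n\tau$. Then (i) gives $|\ip{(I-P)\xi}{u}|\le C\Lambda\sqrt{\tau/n}$. The vector $v$ is a combination of these $u$ with total absolute coefficient at most $C(B+1)$. Hence
\begin{equation}\label{eq:split}
\ip{\xi}{v}\le\ip{\xi}{Pv}+C\Lambda(B+1)\sqrt{\tau/n}.
\end{equation}
Also, $\ip{\xi}{Pv}\le\|\xi\|\,\|\zeta\|_2/\sqrt\tau$. Choosing $\sqrt\tau$ to be a small multiple of $t\sqrt n/\Lambda$ proves (c).

For (d), put $Z=\|(\Sigma+1/n)^{-1/2}\xi\|$ and $\mathcal N=\tr\{\Sigma(\Sigma+1/n)^{-1}\}$. By (i) and (ii), $Z^2\le C\Lambda(\mathcal N+\Lambda)/n$. The kernel of $\Psi$ is a rank two perturbation of $K_w$, so $\mathcal N\le2+\sum_j(n\mu_j)^{t'}$ for every $t'\in(0,1)$. Lemma~\ref{lem:spec}(a) and $s_1=o(\log n)$ give $Z^2\lesssim1/\{nm(w)\}$. Part (d) now follows from
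\[
\ip{\xi}{v}\le Z(\|\zeta\|_2^2+\|v\|^2/n)^{1/2},\qquad
\ip{\xi}{v}\le\sqrt2Z\|\zeta\|_2+C\Lambda(B+1)/n,
\]
where the second inequality uses (\ref{eq:split}) with $\tau=1/n$.

Finally, round a general $w$ down to the grid. This does not decrease $m(w)$, and it moves every feature vector by at most $n^{-2}$. The eigenvalues change by $O(n^{-2})$. With $v$ held fixed, $\zeta$ changes uniformly by at most $n^{-2}\|v\|$, and the expansion of $v$ used in (\ref{eq:split}) acquires a remainder of norm at most $n^{-2}B$. The stated bounds absorb these errors. \hfill$\square$

\medskip
The third lemma uses a standard higher order Gaussian smoothing argument; compare \citet{eberts}.

\begin{lemma}\label{lem:approx}
(a) Let $f$ be a $\beta'$-H\"older function on $\R^d$ that vanishes outside $[0,1]^d$. Let $w$ have first $d$ entries $a\ge1$ and all others zero. There is a function $\chi$ on $[0,1]^d$ with $\|\chi\|_\infty\le Ca^d$ and $\|T_w\chi-f\|_\infty\le Ca^{-\beta'}$. Here $C$ depends only on $d$, $\beta'$ and the H\"older norm.

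(b) For any $w$ and bounded $\chi$, the coefficients $\alpha_i=\chi(x_i)/n$ satisfy
\[
B\le\|\chi\|_\infty,\quad H\le\|\chi\|_\infty\|h\|_n,\quad E\|h-T_w\chi\|_n^2\le C\|\chi\|_\infty^2\{m(w)/n+n^{-2}\}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:approx}}: Let $G$ be convolution with $(a/\sqrt\pi)^de^{-a^2\|x\|^2}$. Fix an integer $M>\beta'$ and put $F=\sum_{l<M}(I-G)^lf$. Then $F$ is bounded and $f-GF=(I-G)^Mf$. The operator $(I-G)^M$ is convolution with a signed measure that annihilates polynomials of degree below $2M$, and whose absolute moment of order $\beta'$ is $O(a^{-\beta'})$. Taylor's theorem gives $\|f-GF\|_\infty\le Ca^{-\beta'}$. For $x$ outside the cube, $|f(x+z)|\le C\|z\|^{\beta'}$, so $|F(x)|\le Ca^{-\beta'}$. The restriction of $(a/\sqrt\pi)^dF$ to the cube therefore satisfies (a).

For (b), use $H=\sum_i\alpha_ih(x_i)$. Given $x_i$, the value $h(x_i)$ is a diagonal term bounded by $\|\chi\|_\infty/n$, plus $n-1$ independent terms. Each has mean $T_w\chi(x_i)/n$ and variance at most $\|\chi\|_\infty^2m(w)/n^2$. \hfill$\square$

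\medskip
To prove the theorem, put $a=\lambda^{-1/(2\beta+d)}$ and $r=\lambda^{2\beta/(2\beta+d)}=\lambda a^d$. Note that $a^d\le n$ and $\lambda\le r$. Lemma~\ref{lem:approx} and Markov's inequality give a feasible triple, depending only on the design, with $\|\zeta\|_n^2+J\lesssim r$. For this triple, $2|\ip{\epsilon}{\zeta}_n|\le\|\zeta\|_n^2+\log(n)/n$ with high probability. Every solution thus has $\Delta\lesssim r$. Apply Lemma~\ref{lem:noise} with $s_1=s$. Part (a) and $\lambda_3\ge n^{-1+\delta}$ give
\begin{equation}\label{eq:basic}
c\,\mE(\hat f)+\lambda_1B+\lambda_3H/2\le2\ip{\epsilon}{\zeta}_n+n^{o(1)}r .
\end{equation}
Part (b) with $t=\lambda_3/2$ yields $\mE(\hat f)\lesssim r+(n\lambda_3)^{-1}$. If $\lambda_1\ge C\Lambda/n$, part (c) with $t=\lambda_1$ yields $\mE(\hat f)\lesssim r+(n\lambda_1)^{-2}$. For smaller $\lambda_1$, the first bound is already the stronger one.

In particular, $\mE(\hat f)\to0$, so $1/m(\hat w)\le CH$ by Lemma~\ref{lem:spec}(c). If $s=o(\log n)$, part (d) bounds $2\ip{\epsilon}{\zeta}_n$ by $c\,\mE(\hat f)/2+n^{-1+o(1)}H$. Both terms are absorbed in (\ref{eq:basic}), and $\mE(\hat f)\lesssim r$. \hfill$\blacksquare$

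\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:dosk}}: The following construction and lemmas serve all three lower bounds. They use Assumptions 1 and 2 and $s/\log n\to\infty$. Since $\eta$ is arbitrary, we may take it small and prove the bounds with $5\beta\eta$ in its place.

Let $\rho$ be a fixed negative power of $n$ with $\rho>n^{-1/2}$. Put $N=\rho^{-d/\beta}$ and $\omega=n^{2\eta}\rho^{-1/\beta}$. Fix a nonzero $g_1\in C_c^\infty(0,1)$, and define
\[
g(x)=\prod_{l\le d}g_1(x_l),\qquad\psi(x)=g(x)\prod_{l\le d}\cos(\omega x_l),\qquad f_0=g+\omega^{-\beta}\psi .
\]
For large $n$, we have $f_0\in\mF$ and $\|f_0-g\|_\infty\le\rho$. Fix a small $\delta>0$. Call a solution \emph{accurate} if $\|\zeta\|_2^2\le\rho^2n^{-5\beta\eta}$ and, in the case $L<n^{-1+\delta}$, also $\|\zeta\|_n\le\rho$. We show that none of the solutions considered in the theorems is accurate. This proves Remark 1 as well.

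\begin{lemma}\label{lem:cost}
For large $n$, every accurate solution has $\hat w_l\ge n^\eta\rho^{-1/\beta}$ for all $l\le d$. Consequently,
\[
\Gamma\ge n^\eta,\qquad m(\hat w)\le C/(n^\eta N),\qquad \min(B,H)\ge cn^\eta N,\qquad J\ge cn^\eta(LN+\lambda_2).
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:cost}}: Call a quantity negligible if it decays faster than every power of $n$. By (\ref{eq:crude}) and $L\ge n^{-A}$, we have $\sqrt H+|b|\le Cn^A$. Moreover, $\{E(h\psi)\}^2\le H\,E(\psi T_{\hat w}\psi)$. The last expectation is a product over the coordinates. The noise factors are at most one. The factor for $l\le d$ is
\[
E|\hat\psi_1(\sqrt2\hat w_lZ)|^2\le C,\qquad Z\sim N(0,1),
\]
where $\hat\psi_1$ is the Fourier transform of $g_1(x)\cos(\omega x)$. This transform is negligible on $[-\omega/2,\omega/2]$. If some $\hat w_l<n^{-\eta}\omega$, its factor is therefore negligible, and so is $E(h\psi)$. Since $E\{(b-g)\psi\}$ is also negligible and $\|\psi\|_2\asymp1$, we obtain $\|\zeta\|_2\ge c\omega^{-\beta}=c\rho n^{-2\beta\eta}$. This contradicts accuracy. The remaining claims follow from Lemma~\ref{lem:spec}. \hfill$\square$

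\medskip
We next construct competing weights. As $g$ is infinitely differentiable, Lemma~\ref{lem:approx}(a) applies with $a=n^t$ and $\beta'=2/t$, for every fixed $t>0$. Letting $t$ decrease slowly gives $6\le a=n^{o(1)}$ and a function $\chi$ with $\|\chi\|_\infty\lesssim1$, whose image $g_a$ under the integral operator satisfies $\|g_a-g\|_\infty\le1/n$.

Put $q=\min\{s-d,\lceil\log^2n\rceil\}$, so that $q/\log n\to\infty$. For integers $0\le k\le\lceil\log n\rceil$, let $\theta=k/(2q\sigma^2)=o(1)$. Let $w^k$ have weight $a$ on the useful predictors, $\sqrt\theta$ on the first $q$ noise predictors, and zero elsewhere. Then $\|w^k\|_1\lesssim1$, and $w^k$ is feasible whenever $\Gamma\ge n^\eta$. Set $\gamma=0$ if $Q$ is uniform on two points, and $\gamma=3$ otherwise. Assumption 3 is equivalent to $\rho^{-\gamma}\le N$.

\begin{lemma}\label{lem:weights}
Let $r\ge\rho$ be a fixed negative power of $n$. With high probability, the following hold at $w=w^k$, for all $k$.

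(a) There is an $\alpha$, depending only on the design, with $\|h-f_0\|_n^2\lesssim r^2+e^k/n$ and $B+H\lesssim e^kr^{-\gamma}$. For $k=0$, one can take $B+H\lesssim1$.

(b) For $k\ge1$ and $D_k=\binom qk$, we have $\mu_{D_k}\gtrsim e^{-2k}/D_k$.

(c) $\bK_{w^k}\succeq(1-n^{o(1)}e^{-k})I$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:weights}}: Let $T$ be the operator with kernel $e^{-\theta(x-x')^2}$ on $L_2(Q)$. Its eigenvalues $\nu_1\ge\nu_2\ge\cdots$ sum to one. For independent $U,U'\sim Q$, Jensen's inequality gives $\nu_1\ge Ee^{-\theta(U-U')^2}\ge e^{-k/q}$. Next, keep only the first two features in (\ref{eq:basis}), with $x_0=0$. Their Gram matrix in $L_2(Q)$ has norm at most one, so its determinant is a lower bound for $\nu_2$. Thus
\[
\nu_2\ge\theta E\{(U-U')^2e^{-2\theta(U^2+U'^2)}\}\ge2\theta\sigma^2e^{-4\theta}\ge k/(eq).
\]
The eigenvalue $\nu_1^{q-k}\nu_2^k\ge e^{-2k}(k/q)^k\ge e^{-2k}/D_k$ of $T^{\otimes q}$ has multiplicity at least $D_k$. The useful coordinates have top eigenvalue at least $ca^{-d}$, by the proof of Lemma~\ref{lem:spec}(b). This proves (b).

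For (a), suppose first that $k=0$ or that $Q$ is uniform on two points. The constant function is then the top eigenfunction of $T$, so $T_{w^k}(\nu_1^{-q}\chi)=g_a$. At every point $x$ in the support of $X$, we have $EK_{w^k}(x,X)\le\nu_1^q$. The proof of Lemma~\ref{lem:approx}(b) uses $m(w)$ only as a bound for this expectation at the sample points. Since $\nu_1^{-q}\le e^k\le en$, that proof and Markov's inequality give $\|h-g_a\|_n^2\lesssim e^k/n$ and $B+H\lesssim e^k$.

For general $Q$ and $k\ge1$, we approximate the constant function. Let $\pi$ be its spectral measure with respect to $T$. By (\ref{eq:basis}), the function $e^{-\theta x^2}\sum_{l<M}(\theta x^2)^l/l!$ has squared RKHS norm $\sum_{l<M}\binom{2l}l4^{-l}\le M$. It is within $1/M!$ of one on $[0,1]$. Hence $\pi([0,\tau])^{1/2}\le\sqrt{M\tau}+1/M!$ for all $M$ and $\tau$. It follows that $\int\nu^{-t'}d\pi(\nu)\le C_{t'}$ for $0<t'<1$. Also, $\pi([0,1/2])\le4\|T1-1\|_2^2\le4\theta^2$, and only $\nu_1$ exceeds $1/2$. For fixed $0<2t<t'<1$, H\"older's inequality gives
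\[
\int\nu^{-t}d\pi(\nu)\le e^{tk/q}+C\theta^{2(1-t/t')}=e^{tk/q}+o(\theta).
\]
The corresponding integral for $T^{\otimes q}$ is the $q$th power, which is at most $e^{tk}n^{o(1)}$. Let $u_0$ be the projection of the constant function onto the eigenvalues of $T^{\otimes q}$ above $\tau=r^4e^{-k}$. Then $\|u_0-1\|_2^2\lesssim r^{4t}$, and the squared RKHS norm of $u_0$ is $\lesssim e^kr^{4t-4}$. Let $t$ increase to $1/2$. The function $u=g_au_0$ has squared RKHS norm $V\lesssim e^kr^{-2}$, and Markov's inequality gives $\|u-f_0\|_n\lesssim r$.

The vector of values of $u$ equals $\bK_{w^k}^{1/2}z$ for some $z$ with $z^Tz\le V$. Let $\hat P$ project onto the eigenvalues of $\bK_{w^k}/n$ above $\tau$, and take $\alpha=\bK_{w^k}^{+}\hat Pu$, where $+$ denotes the pseudoinverse. Then $\|h-u\|_n^2\le\tau V\lesssim r^2$, $H\le V$ and $B\le\sqrt{V/\tau}\lesssim e^kr^{-3}$. There are only $O(\log n)$ values of $k$, so the Markov bounds hold simultaneously. This proves (a).

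For (c), we use a diagonal dominance argument familiar from high dimensional kernel matrices \citep{elkaroui}. The case $k=0$ is trivial. Let $u_i\in\R^q$ contain the centered noise coordinates of $x_i$ that have positive weight, and put $k_i=2\theta u_i^Tu_i$. Hoeffding's inequality and $q/\log n\to\infty$ give a nonrandom $\varepsilon_n\to0$ such that
\[
|k_i-k|\le\varepsilon_nk,\qquad|2\theta u_i^Tu_j|\le\varepsilon_n\sqrt{k_ik_j}\quad(i\ne j).
\]
The Gram matrix of the noise coordinates has entries $e^{-(k_i+k_j)/2}\sum_l(2\theta u_i^Tu_j)^l/l!$, and each term is positive semidefinite. Retain the terms with $l\ge M$, where $M=\lceil2\log n/\log(1/\varepsilon_n)\rceil=o(\log n)$. The resulting off-diagonal entries are at most $\varepsilon_n^M\le n^{-2}$ in absolute value. The $i$th diagonal entry falls short of one by
\[
\textrm{pr}\{\mathrm{Poisson}(k_i)<M\}\le t^{-M}e^{-(1-t)k_i},\qquad0<t<1 .
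\]
As $t$ can be arbitrarily small, this is $\lesssim e^{-k}$. Gershgorin's theorem and $1/n\le e^{1-k}$ prove (c) for the noise coordinates. Entrywise multiplication by the Gram matrix of the useful coordinates preserves the bound, since that matrix is positive semidefinite with unit diagonal. \hfill$\square$

\medskip
These weights allow the objective to profit from fitting the errors.

\begin{lemma}\label{lem:gain}
Let $r$ be as in Lemma~\ref{lem:weights}, and put $z_L=\min\{n^{-\delta},1/(nL)\}$. With high probability, for all tunings with $\Gamma\ge n^\eta$,
\begin{align}
\min\Delta&\lesssim\rho^2+L+\lambda_2,\label{eq:plain}\\
\min\Delta&\le n^{o(1)}(r^2+Lr^{-\gamma}+\lambda_2)-n^{-o(1)}z_L^2 .\label{eq:gain}
\end{align}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:gain}}: Take $b=0$ throughout. Inequality (\ref{eq:plain}) follows from Lemma~\ref{lem:weights}(a) with $k=0$ and accuracy $\rho$. The cross term is handled as in the proof of Theorem~\ref{thm:upper}.

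For (\ref{eq:gain}), consider those $k\ge1$ with $D=D_k\le n^{1-2\delta}$. Since $D_k\ge(q/k)^k$, they satisfy $k=o(\log n)$ uniformly, so $e^k\lesssim1$. By Lemmas~\ref{lem:weights}(b) and~\ref{lem:noise}(a), there is a nonrandom $1\le\ell=n^{o(1)}$ with $\hat\mu_D\ge1/(\ell D)$. Let $\Pi$ project onto the top $D$ eigenvectors of $\bK_{w^k}$. As $D\ge q$, the chi-squared tail bound gives $D/(2n)\le\|\Pi\epsilon\|_n^2\le2D/n$ for all these $k$.

Add $\alpha'=\bK_{w^k}^{+}\Pi\epsilon$ to the coefficients in Lemma~\ref{lem:weights}(a). If $\zeta_1$ denotes the error before this addition, then $\zeta=\zeta_1+\Pi\epsilon$ on the sample, and
\begin{align*}
\|\zeta\|_n^2-2\ip{\epsilon}{\zeta}_n&=\|\zeta_1\|_n^2-2\ip{(I-\Pi)\epsilon}{\zeta_1}_n-\|\Pi\epsilon\|_n^2\\
&\le2\|\zeta_1\|_n^2+\log(n)/n-D/(2n).
\end{align*}
The inequality holds with high probability, because $\Pi$ and $\zeta_1$ depend only on the design. Furthermore, $\|\alpha'\|_1\le\|\Pi\epsilon\|_n/\hat\mu_D$ and $\alpha'^T\bK_{w^k}\alpha'\le\|\Pi\epsilon\|_n^2/\hat\mu_D$. The total penalty is therefore at most
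\[
n^{o(1)}(Lr^{-\gamma}+\lambda_2)+2L\ell D\sqrt{D/n}.
\]
The last term is at most $D/(4n)$ when $D\le D^*=nz_L^2/(64\ell^2)$. If $D^*\ge q$, choose the largest $k$ with $D_k\le D^*$. Since $D_{k+1}\le qD_k$, we have $D_k\ge D^*/q$, and (\ref{eq:gain}) follows. If $D^*<q$, then $z_L^2\lesssim1/n\le r^2$, and (\ref{eq:plain}) implies (\ref{eq:gain}). None of the events used depends on the tuning. \hfill$\square$

\medskip
We can now exclude very weak penalties. Suppose that $r^{-\gamma}\le n^{1-c}$ for a fixed $c>0$, as will be the case below. An accurate solution with $L<n^{-1+\delta}$ has $\Delta\ge J-4\rho$ by the Cauchy--Schwarz inequality. Lemma~\ref{lem:cost} and (\ref{eq:gain}) then give $n^{-2\delta}\lesssim\rho+r^2+n^{\delta-c}$, which is false for small $\delta$. Hence every accurate solution has
\begin{equation}\label{eq:largeL}
L\ge n^{-1+\delta},\qquad z_L=1/(nL).
\end{equation}

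To prove the theorem, take $r=\rho=n^{-\beta/(3\beta+d)}$, so that $\rho^{-\gamma}\le N=n\rho^3$. Suppose that a solution with $\lambda_3\le\lambda_1$ and $\|\hat w\|_0\le s_1$ is accurate. By (\ref{eq:largeL}), Lemma~\ref{lem:noise}(c) applies with $t=\lambda_1/4\ge L/8$. Since $B\ge1$, it gives $\Delta\ge J/2-n^{o(1)}\rho z_L$. Combining this with Lemma~\ref{lem:cost} and (\ref{eq:gain}), we obtain
\begin{equation}\label{eq:contra}
n^\eta LN+z_L^2\lesssim\rho^2+\rho z_L .
\end{equation}
The second term on the left forces $z_L\lesssim\rho$. Then $LN=\rho^3/z_L\gtrsim\rho^2$, and (\ref{eq:contra}) implies $n^\eta\lesssim1$, a contradiction. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:knife}}: Use the same construction with $r=\rho=n^{-\beta/(4\beta+d)}$. Now $\rho^{-\gamma}\le N=n\rho^4$ and $\rho^2\ge n^{-1/2}$. Here we require only the $L_2$ condition in the definition of accuracy, which is all that Lemma~\ref{lem:cost} used. Enlarge $s_1$ so that $s_1\ge d+q$.

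Put $\kappa=1+n\lambda_3$ and $S_w=I+(\bK_w-I)/\kappa$. This matrix is positive definite and has trace $n$. Minimizing (\ref{eq:main}) over $\alpha$ gives $(n\lambda_3/\kappa)W(b,w)$, where
\[
W(b,w)=n^{-1}(y-b)^TS_w^{-1}(y-b)+\lambda_2'\|w\|_1,\qquad\lambda_2'=\kappa\lambda_2/(n\lambda_3).
\]
Let $M_w=\varphi(S_w)\preceq S_w^{-1}$, where $\varphi(t)=\min(1/t,2)$. With high probability, for all $\kappa\ge1$ and all $w$ covered by Lemma~\ref{lem:noise},
\begin{equation}\label{eq:quad}
|\epsilon^T(M_w-I)\epsilon-\tr(M_w-I)|+|f_0^TM_w\epsilon|+|\mathbf 1^TM_w\epsilon|\le C\sqrt{n\Lambda}.
\end{equation}
Indeed, $\|M_w-I\|\le1$. Given the design, the tail bounds for Gaussian linear and quadratic forms prove (\ref{eq:quad}) on a grid of mesh $n^{-3}$ in $(w,1/\kappa)$. Since $\varphi$ is $4$-Lipschitz, the induced map on symmetric matrices is $4$-Lipschitz in Frobenius norm. Rounding to the grid therefore changes the left side by $O(1)$.

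We first bound the minimum of $W$ from above. Let $k\ge0$ be the smallest integer with $e^{-k}\le\kappa\rho^2$. Then $e^k\le e\rho^{-2}$ and $\kappa e^k\le\kappa+e\rho^{-2}$. At $w=w^k$, Lemma~\ref{lem:weights}(c) gives $S_w^{-1}=M_w\preceq(1+n^{o(1)}\rho^2)I$. The function $h$ in Lemma~\ref{lem:weights}(a) satisfies $\|h-f_0\|_n^2\lesssim\rho^2$ and $h^TS_w^{-1}h\le\kappa H\lesssim\kappa e^kN$. Hence $f_0^TS_w^{-1}f_0/n\lesssim\rho^2+\kappa\rho^4$. Using (\ref{eq:quad}) for the cross term, we get
\begin{equation}\label{eq:Wup}
W(0,w^k)-\|\epsilon\|_n^2\lesssim\rho^2+\kappa\rho^4+\lambda_2'.
\end{equation}

Now suppose that a solution with $\|\hat w\|_0\le s_1$ is accurate. Put $N'=n^\eta N\le n$ and $z=n\mu_1/\kappa$, and let $t_1\ge\cdots\ge t_n$ be the eigenvalues of $S_{\hat w}$. Lemmas~\ref{lem:cost}, \ref{lem:spec} and~\ref{lem:noise}(a) imply
\[
1/z\ge c\kappa N'/n,\qquad1\le t_1\le2z+C\Lambda,\qquad t_j\ge cz-C\Lambda\quad(j\le cN').
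\]
Because $\sum_jt_j=n$, we have $\tr(M_{\hat w}-I)=\sum_j\{\varphi(t_j)+t_j-2\}$, and every summand is nonnegative. The trace is thus nonnegative. It is at least $cN'z$ when $z\ge C_1\Lambda$, for a sufficiently large constant $C_1$.

Let $V=\|f_0-\hat b\|_n^2$. The empirical variance of $f_0$ is at least $1/(2R)$ with high probability, so $V\ge1/(2R)$ and $1+|\hat b|\le C\sqrt V$. By (\ref{eq:quad}) and $M_{\hat w}\succeq I/t_1$,
\begin{align*}
W(\hat b,\hat w)-\|\epsilon\|_n^2-\lambda_2'\|\hat w\|_1
&\ge V/t_1+\tr(M_{\hat w}-I)/n-C\sqrt{\Lambda V/n}\\
&\ge c/t_1+\tr(M_{\hat w}-I)/n-C\Lambda t_1/n .
\end{align*}
If $z\ge C_1\Lambda$, the right side is at least
\[
c(1/z+N'z/n)\ge c\big(\sqrt{N'/n}+\kappa N'/n\big).
\]
If $z<C_1\Lambda$, it is at least $c/\Lambda$. Lemma~\ref{lem:cost} and (\ref{eq:crude}) give $\lambda_3N'\le C$, so $\sqrt{N'/n}+\kappa N'/n\le C$. In both cases, since $\|\hat w\|_1\ge n^\eta$,
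\[
W(\hat b,\hat w)-\|\epsilon\|_n^2\gtrsim n^{\eta/2}(\rho^2+\kappa\rho^4+\lambda_2').
\]
This contradicts (\ref{eq:Wup}), as $w^k$ is feasible by Lemma~\ref{lem:cost}. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:select}}: Use the construction in the proof of Theorem~\ref{thm:dosk} with $\rho^2=n^{-t^*}$. Take $r=\rho$ under Assumption 3. Otherwise $\beta>d/3$, so $\rho\le n^{-1/6}$, and we take $r=n^{-1/6}$. Suppose that a solution with $\|\hat w\|_0\le s_1$ is accurate. In both cases, (\ref{eq:largeL}) holds. Lemmas~\ref{lem:noise}(d) and~\ref{lem:spec}(c) give $2\ip{\epsilon}{\zeta}_n\le\rho^2+n^{-1+o(1)}\min(B,H)$. Since $J\ge L\min(B,H)$, it follows that
\begin{equation}\label{eq:few}
\Delta\ge J/2-\rho^2 .
\end{equation}
Under Assumption 3, this bound, Lemma~\ref{lem:cost} and (\ref{eq:gain}) yield (\ref{eq:contra}), which is impossible.

In the remaining case, $N=n^{5/6}\rho^2$. Combining (\ref{eq:few}) with (\ref{eq:plain}) and Lemma~\ref{lem:cost} gives $n^\eta LN\lesssim\rho^2$. Thus $L\lesssim n^{-5/6-\eta}$, and $z_L^2\gtrsim n^{-1/3+2\eta}$. On the other hand, combining (\ref{eq:few}) with (\ref{eq:gain}) and Lemma~\ref{lem:cost} gives $z_L^2\lesssim r^2+Lr^{-3}\lesssim n^{-1/3}$. These two bounds are incompatible. \hfill$\blacksquare$

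\end{document}
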